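# The Sharp Threshold for Learning a Word Embedding from One Observation

Claude

*Autonomous unpublished manuscript*

**Abstract.** How long must a single text be before anything can be learned about the word embedding that generated it? We answer this question for the continuous bag-of-words model on an arbitrary context graph of bounded degree, with no weak dependence assumption. Let $\alpha$ be the ratio of text length to vocabulary size. Let $\mathcal B$ be the *bubble diagram* of the embedded text, that is, the sum of squared correlations between one position and the others. We give a polynomial time procedure that weakly recovers any bounded embedding when $\alpha\mathcal B>1$. For embeddings with any fixed number of binary coordinates, we prove that every estimator fails when $\alpha\mathcal B\le1$. This determines the exact phase transition on each such graph and at every interaction strength. The case of a perfect matching is the Kesten–Stigum threshold of the stochastic block model. On the square lattice, the critical text length per word vanishes exactly at the Ising critical point.

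## 1 Introduction

An exponential family embedding [26] places one observation at each of the $m$ nodes of a known context graph. Each observation depends on its neighbors through a low rank parameter shared by all nodes. The main example is word embedding [18]. There the nodes are positions in a text, the observations are words from a vocabulary of size $p$, and the parameter assigns a vector to each word. The whole text is one draw from a dependent distribution.

Yu, Yang, Zhao, Kolar and Wang [28] proved the first guarantees in this setting. For the Gaussian family under weak dependence, they showed that one observation suffices once $m$ is a large enough multiple of $p$. Their work raises two questions. The first is which context graphs permit learning: they suggest a phase transition in the strength of dependence, but prove only sufficient conditions. The second is what happens for other families, including word embedding.

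We locate the phase transition for word embedding. Let $C_{jk}$ be the correlation between the values of an embedding coordinate at positions $j$ and $k$. Informally, the threshold is
$$\sum_{j\ne k}C_{jk}^2=p,$$
where the sum runs over pairs within a large constant distance. Our contributions are as follows.

**1)** Above this threshold, a polynomial time procedure weakly recovers the embedding (Theorem 3). The embedding is an arbitrary bounded one, and no mixing condition is imposed.

**2)** At and below the threshold, no estimator can weakly recover an embedding with binary coordinates, whatever its rank (Theorem 6). The proof makes no reduction to a tree, so the graph may have any number of short cycles.

**3)** For binary embeddings, the statistical and computational thresholds therefore coincide (Theorem 7). Stronger dependence can only lower the threshold. Treating the context pairs as independent samples can overestimate it by an arbitrarily large factor.

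### 1.1 Related Work

**Embeddings and learning from one observation.** Estimation of Ising and Potts models from one sample is studied in [5, 6, 21]. Like [28], these works give error rates up to constant or logarithmic factors, which do not locate a threshold. A latent variable model for word embeddings is given in [3]. Words with independent binary attributes are used in [15] to explain linear analogies. For the chain graph, Sanders, Proutière and Yun [27] determine the orders of trajectory length needed to cluster almost all, or all, states of a block Markov chain.

**Community detection.** The closest sharp result is the threshold for the two-community block model, predicted in [7] and proved in [16, 19, 20]. For hypergraph block models, algorithms reaching the Kesten–Stigum bound are given in [10, 23]. Gu and Polyanskiy [12] prove matching impossibility results in several cases, and show that the bound is not always tight on hypertrees. In all these models the data consist of conditionally independent pieces of bounded size. In our terms, the context graph has bounded components. Here it may be connected, and the text may have long range correlations.

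**Techniques.** Our procedure follows the self-avoiding walk method of [16, 20], with color coding [2] used as by Hopkins and Steurer [13]. Our walks avoid positions rather than words, and we analyze them after decomposing the text into product measures. The lower bound conditions on latent variables before averaging a likelihood ratio, in the spirit of noise conditioning [24]. Its main external input is the correlation inequality of Ding, Song and Sun [8].

## 2 Background

**Word embedding.** Let $G=([m],E)$ be the context graph, and let $V\in\mathbb R^{p\times r}$ have rows $v_1,\dots,v_p$. A text $x\in[p]^m$ has probability
$$
\mathbb P_V(x)\propto\exp\Big(\sum_{\{j,k\}\in E}\langle v_{x_j},v_{x_k}\rangle\Big).\tag{1}
$$
Given the other words, $x_j=w$ with probability proportional to $\exp\langle v_w,\sum_{k\sim j}v_{x_k}\rangle$. This is the continuous bag-of-words model as formulated in [28].

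**Ising model.** The Ising model on $G$ with coupling $\beta\ge0$ and field $g\in[-\infty,\infty]^m$ gives $\sigma\in\{\pm1\}^m$ probability proportional to $\exp(\beta\sum_{\{j,k\}\in E}\sigma_j\sigma_k+\sum_jg_j\sigma_j)$. Infinite fields represent conditioning. Write $\langle\cdot\rangle_g$ for its expectation. We use three known inequalities.

- *FKG* [11]. For every field, increasing functions are nonnegatively correlated, and their means increase with the field.
- *Griffiths* [11]. The correlation $\langle\sigma_j\sigma_k\rangle_0$ is nonnegative and increases with the coupling on each edge.
- *Ding–Song–Sun* [8, Theorem 1.1]. If $h\in[0,\infty]^m$ and $\min(|g_j|,h_j)<\infty$ for all $j$, then $\langle\sigma_k\rangle_{g+h}-\langle\sigma_k\rangle_{g-h}\le\langle\sigma_k\rangle_h-\langle\sigma_k\rangle_{-h}$.

For a field of size $h\in[0,\infty]$ at a single node $j$ with $g_j$ finite, FKG and the last inequality give
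$$
0\le\langle\sigma_k\rangle_{g+he_j}-\langle\sigma_k\rangle_{g-he_j}\le2\tanh(h)\,\langle\sigma_j\sigma_k\rangle_0 .\tag{2}
$$

## 3 Word Embedding Model

We consider a sequence of models with $p\to\infty$. The following assumption holds throughout.

**Assumption BD.** The rank $r$ is fixed, $\|v_w\|\le v_{\max}$ for a constant $v_{\max}$, the degrees of $G$ are at most a constant $d$, and $m/p\to\alpha\in(0,\infty)$.

Bounded degree is equivalent to a bounded spectral norm of the adjacency matrix, so these are the graphs considered in [28]. We do not impose the covariance bound assumed there.

A *feature* is a function $\varphi:[p]\to\mathbb R$ with mean zero and mean square one over the vocabulary, such as a standardized coordinate of the embedding. Given a feature, define
$$
C_{jk}=\mathbb E\,\varphi(x_j)\varphi(x_k),\qquad
\mathcal B_R=\lim_{p\to\infty}\frac1m\sum_{0<\operatorname{dist}(j,k)\le R}C_{jk}^2,\qquad
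\mathcal B=\sup_R\mathcal B_R\in[0,\infty].
$$
The sum is over ordered pairs. We assume that the limits exist, which is always true along a subsequence.

An estimator is a possibly randomized function $\hat u(x)\in\mathbb R^p$ with $\|\hat u\|\le1$ and $\hat u\perp\mathbf 1$.

**Definition.** Let $\mathcal R(\hat u)=\sup_\psi p^{-1/2}\sum_w\hat u_w\psi(v_w)$, where $\psi$ ranges over $1$-Lipschitz functions. The estimator achieves *weak recovery* if $\liminf\mathbb E\,\mathcal R(\hat u)>0$.

Thus $\hat u$ must correlate with a regular function of the word vectors. A random direction has $\mathbb E\,\mathcal R\to0$, because the $1$-Lipschitz functions on a fixed ball, modulo constants, form a totally bounded class.

**Binary embedding.** Fix $\beta_1\ge\dots\ge\beta_r>0$, and let $2^r$ divide $p$. Choose $s:[p]\to\{\pm1\}^r$ uniformly among the maps that take each value equally often, and set
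$$v_w=(\sqrt{\beta_1}\,s^1_w,\dots,\sqrt{\beta_r}\,s^r_w).$$
Put $\sigma^i_j=s^i_{x_j}$. By (1), the fields $\sigma^1,\dots,\sigma^r$ are independent zero-field Ising models with couplings $\beta_1,\dots,\beta_r$, and they are independent of $s$. Given $s$ and these fields, the $x_j$ are independent, and $x_j$ is uniform among the words with label $(\sigma_j^1,\dots,\sigma^r_j)$.

In this model we always take $\varphi=s^1$, so $C_{jk}$ is the Ising correlation at coupling $\beta_1$. By Griffiths' inequality it dominates the correlation of every $\sigma^i$. For $S\subseteq[r]$, write $s^S=\prod_{i\in S}s^i$ and $\sigma^S=\prod_{i\in S}\sigma^i$, with entrywise products. The vectors $u_S=s^S/\sqrt p$ are orthonormal.

### 3.1 Estimation Procedure

Suppose $\alpha\mathcal B>1$, and fix $R$ with $t:=\alpha\mathcal B_R>1$. The procedure takes a symmetric weight matrix $W$ supported on the pairs with $0<\operatorname{dist}(j,k)\le R$. On these pairs we require $\max|W_{jk}-C_{jk}|\to0$. The $C_{jk}$ are invariant under relabeling the vocabulary, so they do not reveal which word has which vector.

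Let $\kappa=2/(1+t)$, so that $1/t<\kappa<1$. Let $\ell=O(\log p)$ be the least even integer with $\kappa^\ell\le p^{-2}$. Encode each word by $z_j=\sqrt p\,(e_{x_j}-\mathbf 1/p)$.

**Weighted counts.** Set $a_j=\sum_kW_{jk}^2$ and $y=p^{-1}\sum_ja_jz_j$.

**Walks.** Set
$$
Y=\sum_{j_1,k_1,\dots,j_\ell,k_\ell\ \text{distinct}}\ \ \prod_{i=1}^{\ell}\frac{W_{j_ik_i}}p\,z_{j_i}z_{k_i}^\top ,\tag{3}
$$
where the matrices are multiplied in order. Since $\langle z_k,z_j\rangle=p\,1\{x_k=x_j\}-1$, a walk alternates between moving to a nearby position and jumping to another occurrence of the same word.

To approximate $Y$, color the nodes independently and uniformly with $2\ell$ colors. Keep the terms of (3) whose nodes have distinct colors, and divide by the probability $(2\ell)!/(2\ell)^{2\ell}\ge e^{-2\ell}$ that a term is kept. A recursion over the set of colors already used computes this sum in time $4^\ell\operatorname{poly}(p)=\operatorname{poly}(p)$. Let $\hat Y$ be the average over a sufficiently large polynomial number of colorings.

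**Output.** With probability $1/2$, return $y/\|y\|$. Otherwise choose a column of $\hat Y$ with probability proportional to its squared norm, and return it normalized. We use the convention $0/0=0$.

## 4 Theoretical Result

All proofs are in Appendix A. The letters $K$ and $c$ denote positive constants independent of $p$, which may change from line to line.

### 4.1 Recovery Above the Threshold

The first lemma removes the need for a mixing condition.

**Lemma 1.** *There are a constant $L=L(r,d,v_{\max})$ and a random variable $\zeta$, defined jointly with $x$, with the following property. Given $\zeta$, the $x_j$ are independent with laws $\nu_j(w)=\psi_j(v_w)/p$, where $0\le\psi_j\le L$ and $\psi_j$ is $L$-Lipschitz.*

For independent words, the walk statistic is governed by a signal matrix $\Lambda$ and a noise matrix $\Gamma$.

**Lemma 2.** *Let $x_1,\dots,x_m$ be independent with laws $\nu_j\le L/p$, where $m\le Lp$. Let $W$ be symmetric with zero diagonal and at most $L$ nonzero entries per row, each of absolute value at most $L$. Put $\bar z_j=\mathbb Ez_j$ and*
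$$
\Lambda=\frac1p\sum_{j,k}W_{jk}\bar z_j\bar z_k^\top,\qquad
\Gamma=\sum_{j,k}W_{jk}^2\nu_j\nu_k^\top,\qquad\lambda=\|\Lambda\|_2 .
$$
*Suppose $\lambda\ge1$ and $\|\Gamma\|_2\le\kappa\lambda^2$. If $\xi$ is a unit eigenvector of $\Lambda$ with eigenvalue $\pm\lambda$, then*
$$
\mathbb E\,\xi^\top\hat Y\xi=(1+o(1))\lambda^\ell,\qquad\mathbb E\|\hat Y\|_F^2\le K\lambda^{2\ell}.
$$
*Consequently the output satisfies $\mathbb E\langle\hat u,\xi\rangle^2\ge c$ for large $p$. The constants and the $o(1)$ term depend only on $L$ and $\kappa$.*

The noise condition can fail only if the weighted counts are themselves informative. This gives the first main result.

**Theorem 3.** *Consider any sequence of graphs and embeddings satisfying Assumption BD. If $\alpha\mathcal B>1$ for some feature, then the polynomial time procedure of Section 3.1 achieves weak recovery.*

### 4.2 Impossibility at and Below the Threshold

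We now consider the binary embedding. A finite bubble diagram implies a law of large numbers.

**Lemma 4.** *(a) If $\mathcal B<\infty$, then $m^{-2}\sum_{j,k}C_{jk}\to0$.*

*(b) Suppose $m^{-2}\sum_{j,k}C_{jk}\to0$, and fix $R$. If $|\phi_k|\le1$ and $\phi_k$ depends only on the spins of the $r$ fields within distance $R$ of $k$, then $\operatorname{Var}(\sum_k\phi_k)=o(m^2)$, uniformly in the $\phi_k$.*

Let $\sigma$ be one of the fields $\sigma^i$, and let $\mu$ be its law. For $\rho\in[-1,1]^m$ define
$$
F_\rho(\sigma)=\sum_{\sigma'}\mu(\sigma')\prod_{j=1}^m(1+\rho_j\sigma_j\sigma'_j).
$$
This will be the expected likelihood ratio, given $\sigma$, of a candidate embedding whose overlap with the truth is $\rho$. The next lemma is the main step of the lower bound.

**Lemma 5.** *Suppose $\mathcal B<\infty$. For every $\varepsilon>0$ there is $R$ such that, uniformly in $\rho\in(-1,1)^m$,*
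$$
\mathbb P\Big(\log F_\rho(\sigma)>\frac12\sum_k\rho_k^2\sum_{j:\,0<\operatorname{dist}(j,k)\le R}C_{jk}^2+\varepsilon m\Big)\to0 .
$$

A constant overlap $\rho$ therefore gains at most about $\rho^2m\mathcal B/2$ in log-likelihood. Under the prior it costs more than $\rho^2p/2$.

**Theorem 6.** *In the binary embedding model, suppose $\alpha\mathcal B\le1$. Then every estimator satisfies $\mathbb E\langle\hat u,u_S\rangle^2\to0$ for all $S\ne\emptyset$, and hence $\mathbb E\,\mathcal R(\hat u)\to0$. If $i\in S$, the first conclusion holds even when all coordinates of the embedding except $s^i$ are revealed.*

### 4.3 The Sharp Threshold

**Theorem 7.** *Consider the binary embedding model of any fixed rank, with any known $\beta_1\ge\dots\ge\beta_r>0$, on any sequence of graphs of bounded degree. Weak recovery is possible if and only if*
$$\alpha\mathcal B>1 .$$
*In that case a randomized polynomial time algorithm, which also computes the weights, correlates with the embedding coordinates themselves:*
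$$\liminf_{p\to\infty}\ \frac1p\sum_{i=1}^r\mathbb E\langle\hat u,s^i\rangle^2>0 .$$

## 5 Examples

Write $\beta=\beta_1$, and let $\alpha_c=1/\mathcal B$ be the critical text length per vocabulary word. By Griffiths' inequality, $\alpha_c$ can only decrease when $\beta$ increases or edges are added.

**Perfect matching.** Here $\mathcal B=\tanh^2\beta$. For $r=1$, the text lists the edges of a two-community block model with average degree $\alpha$, in the version with a fixed number of independently drawn edges. The condition $\alpha\tanh^2\beta>1$ is that of [16, 19, 20].

**Chain.** Here $C_{jk}=(\tanh\beta)^{|j-k|}$, so $\alpha_c=1/(2\sinh^2\beta)$. Treating adjacent pairs as independent block model edges would predict $1/(2\tanh^2\beta)$, which is too large by the factor $\cosh^2\beta$.

**Lattice.** For growing squares in $\mathbb Z^2$, Griffiths' inequality gives $\mathcal B=\sum_{k\ne0}\langle\sigma_0\sigma_k\rangle^2$, computed in the infinite volume free state. Let $\beta_c=\frac12\log(1+\sqrt2)$. Correlations decay exponentially for $\beta<\beta_c$ [1], and like $|k|^{-1/4}$ at $\beta_c$ [17]. Hence $\alpha_c>0$ exactly when $\beta<\beta_c$. For $\beta\ge\beta_c$, a text of length $\alpha p$ suffices for every $\alpha>0$.

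## 6 Conclusion

For binary word embeddings, the context graph and the interaction strength affect learnability from one observation only through the bubble diagram. The same quantity gives a sufficient condition for every bounded embedding.

Our converse is proved only for binary embeddings. Some restriction is to be expected, since exhaustive search beats the Kesten–Stigum bound in block models with many communities [4]. Our recovery guarantee is in expectation. The optimal correlation above the threshold, and the threshold for embeddings uniform on a sphere, remain open.

## A Technical proofs

We repeatedly use the following form of Cauchy–Schwarz. If $|X|\le N$, then
$$\mathbb E[X^2/N^2]\ge(\mathbb E|X|)^2/\mathbb EN^2.\tag{4}$$

### A.1 Proof of Lemma 1

Choose an integer $N$ with $\exp(4rv_{\max}^2/N)\le2$. For $I=(i_1,\dots,i_n)\in[r]^n$ with $n\ge1$, let $f_I(v)=\prod_{a=1}^n\big(v(i_a)/2v_{\max}\big)$. On the ball of radius $v_{\max}$ we have $|f_I|\le1/2$, and $f_I$ is $(2v_{\max})^{-1}$-Lipschitz. Expanding the exponential gives
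$$
e^{\langle v,v'\rangle/N}=1+\sum_Ic_If_I(v)f_I(v'),\qquad c_I=\frac{(4v_{\max}^2/N)^n}{n!},\qquad\sum_Ic_I\le1 .
$$
Let the random function $h$ equal $\pm f_I$ with probability $c_I/2$ each, and $0$ otherwise. Then $e^{\langle v,v'\rangle/N}=\mathbb E(1+h(v))(1+h(v'))$.

Let $\zeta=(h_{e,n})$ consist of $N$ independent copies of $h$ for each edge. Reweight the product of its law and the uniform law on $[p]^m$ by
$$\prod_{e=\{j,k\}\in E}\ \prod_{n=1}^N(1+h_{e,n}(v_{x_j}))(1+h_{e,n}(v_{x_k})).$$
The marginal law of $x$ is then (1). Given $\zeta$, the words are independent. Each $\nu_j(w)$ is proportional to a product of at most $Nd$ uniformly Lipschitz functions of $v_w$ with values in $[1/2,3/2]$. ∎

### A.2 Proof of Lemma 2

**Step 1: removing distinctness.** For $e=(j,k)$ with $W_{jk}\ne0$, let $H_e=W_{jk}\bar z_j\bar z_k^\top/p$, so that $\Lambda=\sum_eH_e$. Since $\|\bar z_j\|^2\le L$, the nuclear norms satisfy $\|H_e\|_*\le K/p$ and $\sum_e\|H_e\|_*\le K_0$ for a constant $K_0\ge1$. Define the norm
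$$\|H\|_\diamond=\max(\|H\|_2,\|H\|_*/K_0).$$
As $\lambda\ge1$, we have $\|\Lambda\|_\diamond=\lambda$.

Let $\Phi$ be a multilinear form in $f\le2\ell$ matrices, bounded in absolute value by the product of their $\diamond$-norms. Let $U$ be a set of at most $4\ell$ nodes. We claim that, uniformly in $\Phi$, $f$ and $U$,
$$
\sum_{\substack{e_1,\dots,e_f\text{ pairwise disjoint}\\\text{and disjoint from }U}}\Phi(H_{e_1},\dots,H_{e_f})=\Phi(\Lambda,\dots,\Lambda)+o(\lambda^f).\tag{5}
$$

Let $\Lambda'$ be the sum of the $H_e$ with $e$ disjoint from $U$. Then $\|\Lambda'-\Lambda\|_\diamond\le K\ell/p$. For $T\subseteq[f]$ set
$$\chi_T=\sum_{T'\subseteq T}(-1)^{|T\setminus T'|}\,1\{(e_i)_{i\in T'}\text{ are pairwise disjoint}\}.$$
By Möbius inversion, the indicator that all $f$ pairs are disjoint is $\sum_T\chi_T$. The term $T=\emptyset$ contributes $\Phi(\Lambda',\dots,\Lambda')=\Phi(\Lambda,\dots,\Lambda)+o(\lambda^f)$.

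Let $|T|=k\ge1$. Then $|\chi_T|\le2^k$, and $\chi_T=0$ unless every $e_i$ with $i\in T$ meets another such pair. In that case the intersection graph has at most $k/2$ components. Choosing a rooted spanning forest shows that there are at most $(k+1)^kK^kp^{k/2}$ such tuples $(e_i)_{i\in T}$. The indices outside $T$ are summed freely, and each gives $\Lambda'$. All sets of size $k$ therefore contribute at most $2\lambda^f(K\ell^2/\sqrt p)^k$. Summing over $k\ge1$ proves (5).

Taking $\Phi=\xi^\top H_1\cdots H_\ell\,\xi$, and using independence and the evenness of $\ell$, gives $\mathbb E\,\xi^\top Y\xi=(1+o(1))\lambda^\ell$.

**Step 2: patterns.** A walk $\pi$ is a sequence of $2\ell$ distinct nodes. Its *steps* are the pairs $(\pi_{2i-1},\pi_{2i})$, and its *links* are the pairs $(\pi_{2i},\pi_{2i+1})$. Given two walks, add the two *closing links* $(\pi_1,\pi'_1)$ and $(\pi_{2\ell},\pi'_{2\ell})$. Then
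$$
\mathbb E\|Y\|_F^2=\sum_{\pi,\pi'}\ \prod_{\text{steps }(j,k)}\frac{W_{jk}}p\ \ \mathbb E\prod_{\text{links }(j,k)}\langle z_j,z_k\rangle .\tag{6}
$$
The *pattern* $P$ of $(\pi,\pi')$ records which equalities $\pi_i=\pi'_{i'}$ hold. Let $T(P)$ be the part of (6) with pattern $P$.

Identifying equal positions gives $4\ell-q$ vertices, of which $q$ are *shared*. The steps and the links form two multigraphs on these vertices, each with $2\ell$ edges. In both, shared vertices have degree two and the others have degree one. Their components are therefore paths and cycles, where a loop counts as a cycle. Put
$$D=q-\#\{\text{step cycles}\}-\#\{\text{link cycles}\}.$$

A *double step* or *double link* is a cycle of length two containing no closing link. A closing link can be parallel only to the other closing link. The double steps and double links join the shared vertices into *runs*, where a single vertex may be a run. Each run is an interval of both walks. Let $n$ be the number of runs. A run is specified by two starting positions, a length and a direction, so at most $(16\ell^3)^n$ patterns have $n$ runs.

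Each shared vertex has two *incidences*, one in each multigraph. An incidence that is not in a double step or double link is an *end*. There are exactly $2n$ ends.

**Step 3: one pattern.** We show that
$$
|T(P)|\le K^{n+1}p^{-D}\kappa^{q/2}\lambda^{2\ell}.\tag{7}
$$
Let $Q_j=\mathbb Ez_jz_j^\top=p\,\Pi\operatorname{diag}(\nu_j)\Pi$, where $\Pi$ is the projection onto $\mathbf 1^\perp$. Then $\|Q_j\|_2\le L$. The expectation in (6) factors over the link components. A path contributes $\bar z^\top Q\cdots Q\bar z$ and a cycle contributes $\operatorname{tr}(Q\cdots Q)$, with one $Q$ for each shared vertex.

Call a step *free* if neither endpoint is shared. Let there be $f$ free steps and $n_2$ double steps. Every remaining step touches an end, so there are at most $4n$ remaining steps. Also $f+2n_2\le2\ell$ and $n_2\ge q/2-n$.

Call a double link *inner* if both of its vertices lie in double steps. Each run has at most four vertices outside inner double links.

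*First sum over the free steps,* holding the nodes at all other vertices fixed. Glue the link paths together along the free steps. The product of their contributions and the weights of the free steps is a multilinear form in the $f$ matrices $H_e$. It is a product of scalars $\bar z^\top(\cdots)\bar z$ and traces $\operatorname{tr}(\cdots)$. Each bracket is a product of matrices $Q$, $H_e$ and $H_e^\top$, and each trace contains an $H_e$ or its transpose.

There are at most $2n$ factors $Q$ and at most $4n$ factors $\bar z$. A trace with no $Q$ must traverse both walks completely, so there are at most $2n+1$ traces. In each trace, bound one $H_e$ in nuclear norm and everything else in operator norm. The form is then bounded by $K^{n+1}\prod\|H_e\|_\diamond$. By (5), its sum over the free steps is at most $K^{n+1}\lambda^f$ in absolute value.

*Now sum over the other vertices,* taking absolute values and dropping distinctness. A step component with $e$ edges that is neither free nor double contributes at most $K^ep^{1-e}$. A link cycle of length $e$ that is not an inner double link contributes at most $L^ep$. In both cases the values of $e$ add up to at most $4n$.

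An inner double link contributes
$$
0\le\mathbb E\langle z_j,z_k\rangle^2\le p^2\langle\nu_j,\nu_k\rangle+1\le p^2\langle\tilde\nu_j,\tilde\nu_k\rangle,
\qquad\tilde\nu_j=(I+p^{-2}\mathbf 1\mathbf 1^\top)\nu_j .
$$
Let $\tilde\Gamma=\sum W_{jk}^2\tilde\nu_j\tilde\nu_k^\top$, so that $\|\tilde\Gamma\|_2\le(1+1/p)^2\|\Gamma\|_2$. A run with $b\ge1$ double steps has $b-1$ inner double links joining them. Together they contribute at most
$$p^{-2b}p^{2(b-1)}\,\mathbf 1^\top\tilde\Gamma^b\mathbf 1\le2\,p^{-b}p^{\,b-1}\|\Gamma\|_2^b .$$

In total, each step component with $e$ edges has received the factor $p^{1-e}$, and each link cycle the factor $p$. There are $2\ell-q+\#\{\text{step cycles}\}$ step components, so the total power of $p$ is $-D$. Hence
$$|T(P)|\le K^{n+1}p^{-D}\lambda^f\|\Gamma\|_2^{n_2}.$$
The bounds $\|\Gamma\|_2\le\kappa\lambda^2$, $\lambda\ge1$ and $n_2\ge q/2-n$ now give (7).

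**Step 4: all patterns.** Give an incidence the charge $1/2$ if it lies in a path, and $1/2-1/e$ if it lies in a cycle of length $e$. The charges add up to $D$, and only ends can have nonzero charge. At most two ends lie in loops or in a cycle formed by the two closing links. These have charge at least $-1/2$, and all other ends have charge at least $1/6$. Thus
$$D\ge(n-4)/3.\tag{8}$$
Since $D$ is an integer, the following three cases cover all patterns.

*Case $D\ge1$.* Then $n\ge1$, and (8) gives $D\ge n/7$. By (7), these patterns contribute at most $K\lambda^{2\ell}\sum_{n\ge1}(K\ell^3p^{-1/7})^n=o(\lambda^{2\ell})$.

*Case $D\le0$ and $q=2\ell$.* Then $n\le4$ and $D\ge-1$. These patterns contribute at most $K\ell^{12}p\,\kappa^\ell\lambda^{2\ell}=o(\lambda^{2\ell})$.

*Case $D\le0$ and $q<2\ell$.* Suppose $q>0$. Some shared vertex is adjacent along $\pi$ to an unshared one, which gives an end of charge $1/2$. There must therefore be a loop, and so the two closing links do not form a cycle of length two.

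If there is one loop, $D\le0$ leaves room for no further ends. The only run is then a common initial or terminal segment of the two walks. If there are two loops, both extreme positions of $\pi$ are shared. A maximal stretch of unshared positions then gives two ends of charge $1/2$, and again there are no further ends. The runs are a common initial segment and a common terminal segment.

So every pattern in this case, including the one with $q=0$, is determined by the lengths $q_1,q_2\ge0$ of these segments. They contribute at most $K\lambda^{2\ell}\sum_{q_1,q_2}\kappa^{(q_1+q_2)/2}\le K\lambda^{2\ell}$.

Altogether $\mathbb E\|Y\|_F^2\le K\lambda^{2\ell}$.

**Step 5: color coding and rounding.** Given $x$, each coloring gives an unbiased estimate of $Y$. Apply the elementary component bounds of Step 3 to every component. This shows that the absolute values of the terms of $T(P)$ add up to at most $K^\ell p^{-D}$. By (8), the expected squared Frobenius norm for one coloring is at most
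$$e^{4\ell}K^\ell\sum_{n\ge0}(16\ell^3)^np^{-(n-4)/3}=p^{O(1)}.$$
Averaging polynomially many colorings gives $\mathbb E\hat Y=\mathbb EY$ and $\mathbb E\|\hat Y\|_F^2\le\mathbb E\|Y\|_F^2+1$. This proves both moment bounds.

Finally, the column sampling rule and (4) give
$$
\mathbb E\langle\hat u,\xi\rangle^2\ge\frac12\,\mathbb E\frac{\|\hat Y^\top\xi\|^2}{\|\hat Y\|_F^2}\ge\frac{(\mathbb E\,\xi^\top\hat Y\xi)^2}{2\,\mathbb E\|\hat Y\|_F^2}\ge c .\qquad∎
$$

### A.3 Proof of Theorem 3

Take $\zeta$ from Lemma 1, and define $\bar z_j$, $\Lambda$ and $\Gamma$ conditionally on $\zeta$. Lemma 1 also gives $|C_{jk}|\le L$, so $W$ meets the requirements of Lemma 2 after enlarging $L$. Fix $\varepsilon>0$ with $t-\varepsilon>1$ and $t+3\varepsilon\le\kappa(t-\varepsilon)^2$.

For the unit vector $u=\varphi/\sqrt p$, conditional independence gives
$$\mathbb E\,u^\top\Lambda u=\frac1p\sum_{j,k}W_{jk}C_{jk}\to t .$$
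Since $\|\Lambda\|_2\le K$, the event $\lambda\ge t-\varepsilon$ has probability at least $c$ for large $p$.

Fix $\zeta$ in this event. It suffices to find a unit vector $\xi$ such that $\sqrt p\,\xi_w$ is a $K$-Lipschitz function of $v_w$ and $\mathbb E[\langle\hat u,\xi\rangle^2\mid\zeta]\ge c$. Indeed, in that case $\mathcal R(\hat u)\ge\langle\hat u,\xi\rangle^2/K$. Note that $\sqrt p\,\bar z_j(w)=\psi_j(v_w)-1$ is $L$-Lipschitz in $v_w$.

Let $t_p=p^{-1}\sum_ja_j$, so that $t_p\to t$. We have $\mathbb E[\|y\|^2\mid\zeta]\le K$ and
$$\bar y:=\mathbb E[y\mid\zeta]=\frac1p\sum_ja_j\bar z_j=p^{-1/2}(\Gamma\mathbf 1-t_p\mathbf 1).$$
Let $\delta>0$ be a small constant, chosen below.

*Suppose $\|\bar y\|\ge\delta$.* Take $\xi=\bar y/\|\bar y\|$. It has the Lipschitz property, and (4) gives $\mathbb E[\langle y,\xi\rangle^2/\|y\|^2\mid\zeta]\ge\delta^2/K$.

*Suppose $\|\bar y\|<\delta$.* For large $p$, at most $p\delta^2/\varepsilon^2$ rows of $\Gamma$ have sum above $t+2\varepsilon$. The entries of $\Gamma$ lie in $[0,K/p]$. The part of $\Gamma$ in these rows and the corresponding columns therefore has Frobenius norm at most $K\delta/\varepsilon$. We choose $\delta$ to make this at most $\varepsilon$. The rest of $\Gamma$ is symmetric and nonnegative, with row sums at most $t+2\varepsilon$. Hence
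$$\|\Gamma\|_2\le t+3\varepsilon\le\kappa\lambda^2,$$
and Lemma 2 applies. Its eigenvector
$$\xi=\pm\frac1{\lambda p}\sum_{j,k}W_{jk}\langle\bar z_k,\xi\rangle\,\bar z_j$$
has the Lipschitz property. ∎

### A.4 Proof of Lemma 4

Let $\sigma$ be any one of the fields, and fix $R\ge1$. Set $U_k=\{j:\operatorname{dist}(j,k)<R\}$ and $S_k=\{j:\operatorname{dist}(j,k)=R\}$. Let $\mathbb E_k$ denote expectation given the spins of $\sigma$ outside $U_k$. By the Markov property, $\bar\sigma_k:=\mathbb E_k\sigma_k$ depends only on the spins in $S_k$.

(a) Reveal the spins in $S_k$ one at a time. The conditional mean of $\sigma_k$ is a martingale starting at zero. By (2) with $h=\infty$, its increment at $j$ is an affine function of $\sigma_j$ with slope in $[0,C_{jk}]$. Therefore
$$\mathbb E\bar\sigma_k^2\le\sum_{j\in S_k}C_{jk}^2.$$
On trees, bounds of this form go back to [9]. By Cauchy–Schwarz,
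$$
\limsup_{p\to\infty}\frac1m\sum_k\mathbb E|\bar\sigma_k|\le(\mathcal B_R-\mathcal B_{R-1})^{1/2}.\tag{9}
$$
The right side tends to zero as $R\to\infty$, because $\mathcal B<\infty$. For $\sigma=\sigma^1$ and $l\notin U_k$, we have $C_{kl}=\mathbb E\bar\sigma_k\sigma_l\le\mathbb E|\bar\sigma_k|$. Letting $p\to\infty$ and then $R\to\infty$ proves (a).

(b) We use Newman's argument [22]. Let $T_k$ be the sum of all spins of all $r$ fields within distance $R$ of $k$. The functions $T_k\pm\phi_k$ are increasing, and the joint law of the fields satisfies FKG. Hence
$$\operatorname{Cov}(T_k+\phi_k,T_l-\phi_l)+\operatorname{Cov}(T_k-\phi_k,T_l+\phi_l)\ge0,$$
that is, $\operatorname{Cov}(\phi_k,\phi_l)\le\operatorname{Cov}(T_k,T_l)$. Since the balls have bounded size, $\operatorname{Var}(\sum_k\phi_k)\le K\sum_{j,k}C_{jk}=o(m^2)$. ∎

### A.5 Proof of Lemma 5

Keep the notation of Section A.4, and choose $R$ so that the right side of (9) is less than $\varepsilon/3$.

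Let $g_k(\sigma)$ be the mean of $\sigma'_k$ when $\mu(\sigma')$ is reweighted by $\prod_{j<k}(1+\rho_j\sigma_j\sigma'_j)$. Taking ratios of successive partial products gives
$$
\log F_\rho(\sigma)=\sum_k\log(1+\rho_k\sigma_kg_k)\le\sum_k\rho_k\sigma_kg_k .\tag{10}
$$
The reweighted measure is an Ising model with field $\sigma_j\operatorname{artanh}\rho_j$ at each $j<k$. By (2),
$$
\text{flipping }\sigma_j\text{ changes }g_k\text{ by at most }2|\rho_j|\,C_{jk}\,1\{j<k\}.\tag{11}
$$
Write $\operatorname{Cov}_k$ for covariance under $\mathbb E_k$, and decompose
$$
\sigma_kg_k=\operatorname{Cov}_k(\sigma_k,g_k)+\bar\sigma_k\,\mathbb E_kg_k+\Delta_k,\qquad\Delta_k=\sigma_kg_k-\mathbb E_k[\sigma_kg_k].
$$
We bound the contribution of each term to (10).

**The covariance.** By (11), both functions
$$\sum_{j\in U_k,\ j<k}|\rho_j|C_{jk}\sigma_j\ \pm\ g_k$$
are increasing in the spins of $U_k$. By FKG, their conditional covariances with $\sigma_k$ are nonnegative. Also, (2) with $h=\infty$ gives $\operatorname{Cov}_k(\sigma_j,\sigma_k)\le C_{jk}$. Hence
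$$|\operatorname{Cov}_k(\sigma_k,g_k)|\le\sum_{j\in U_k,\ j<k}|\rho_j|C_{jk}^2 .$$
Multiply by $|\rho_k|$, sum over $k$, and use $|\rho_j\rho_k|\le(\rho_j^2+\rho_k^2)/2$. Each unordered pair appears at most once, so the contribution is at most
$$\frac12\sum_k\rho_k^2\sum_{j:\,0<\operatorname{dist}(j,k)\le R}C_{jk}^2 .$$

**The boundary term.** Its contribution is at most $\sum_k|\bar\sigma_k|$. By (9) and Lemma 4, this is at most $\varepsilon m/2$ with probability tending to one.

**The fluctuation.** We have $|\Delta_k|\le2$ and $\mathbb E_k\Delta_k=0$. Suppose $\operatorname{dist}(k,l)\ge2R$ and $j\in U_k$. Then $j\notin U_l\cup S_l$, so the conditional law defining $\mathbb E_l$ does not depend on $\sigma_j$. By (11), flipping $\sigma_j$ changes $\Delta_l$ by at most $4C_{jl}$. Thus
$$|\mathbb E\Delta_k\Delta_l|=|\mathbb E\,\Delta_k(\Delta_l-\mathbb E_k\Delta_l)|\le8\sum_{j\in U_k}C_{jl}.$$
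Only $O(m)$ pairs have $\operatorname{dist}(k,l)<2R$. By Lemma 4(a),
$$\mathbb E\Big(\sum_k\rho_k\Delta_k\Big)^2\le K\Big(m+\sum_{j,l}C_{jl}\Big)=o(m^2),$$
uniformly in $\rho$. Chebyshev's inequality completes the proof. ∎

### A.6 Proof of Theorem 6

Fix a coordinate $i$ and reveal the other coordinates $s^{-i}$. They split the vocabulary into classes $\mathcal W_\gamma$, indexed by $\gamma\in\{\pm1\}^{r-1}$, each of size $n=p/2^{r-1}$. They also reveal the class $\tau_j$ of each $x_j$. Write $\sigma=\sigma^i$, and let $\operatorname{av}$ denote the average over classes.

**The posterior.** Given $(s^{-i},\tau)$, the vector $s^i$ is uniform among the sign vectors that are balanced in every class. Let $\mathbb E'$ denote the average over an independent such vector $s'$. Relative to the uniform law on $\prod_j\mathcal W_{\tau_j}$, the likelihood of $s'$ is
$$L_{s'}(x)=2^m\mu(s'_{x_1},\dots,s'_{x_m}).$$
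The conditional density of $x$ is $Z(x)=\mathbb E'L_{s'}(x)$. In particular, for every $\varepsilon>0$,
$$\mathbb P(Z\le e^{-\varepsilon m})\le e^{-\varepsilon m}.\tag{12}$$

Define the overlaps $\rho_\gamma=n^{-1}\sum_{w\in\mathcal W_\gamma}s^i_ws'_w$. For fixed $\delta>0$, the posterior probability that $\operatorname{av}\rho_\gamma^4\ge\delta$ is $N/Z$, where
$$N=\mathbb E'\big[L_{s'}(x)\,1\{\operatorname{av}\rho_\gamma^4\ge\delta\}\big].$$
We show that $N/Z\to0$ in probability.

Fix $s'$ and condition on $(s,\sigma,\tau)$. The signs $s'_{x_j}$ are then independent. Since $s'$ is balanced in every class, their means are $\rho_{\tau_j}\sigma_j$. Therefore
$$\mathbb E[L_{s'}(x)\mid s,\sigma,\tau]=F_\rho(\sigma),\qquad\text{where }\rho_j:=\rho_{\tau_j}.\tag{13}$$

**A uniform bound on $F_\rho$.** Let $1/\varepsilon$ be an integer, and take $R$ from Lemma 5. Each $\tau_k$ is uniformly distributed, so Lemma 4 gives, for each class $\gamma$,
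$$\frac1m\sum_{k:\,\tau_k=\gamma}\ \sum_{j:\,0<\operatorname{dist}(j,k)\le R}C_{jk}^2\ \to\ 2^{1-r}\mathcal B_R\quad\text{in probability}.$$
Since $\sigma$ is independent of $\tau$, we may apply Lemma 5 conditionally on $\tau$. Do so for each of the finitely many vectors $(\rho_\gamma)$ with entries in $\varepsilon\mathbb Z\cap(-1,1)$. With probability tending to one, all of them satisfy
$$\log F_\rho\le\tfrac12m\mathcal B_R\operatorname{av}\rho_\gamma^2+2\varepsilon m.$$

Any other vector can be rounded toward zero to a grid vector $\tilde\rho$, with each entry moving by at most $\varepsilon$. Then $1\pm\rho_\gamma\le(1+\varepsilon)(1\pm\tilde\rho_\gamma)$, so $F_\rho\le e^{\varepsilon m}F_{\tilde\rho}$. Moreover $m\mathcal B_R\le(1+o(1))p$, because $\alpha\mathcal B\le1$. Hence, on an event determined by $(\sigma,\tau)$ whose probability tends to one,
$$
\log F_\rho(\sigma)\le\frac p2\operatorname{av}\rho_\gamma^2+4\varepsilon m\qquad\text{for all }(\rho_\gamma)\text{ with entries in }[-1,1].\tag{14}
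$$

**The prior cost.** Let
$$I(\rho)=\tfrac{1+\rho}2\log(1+\rho)+\tfrac{1-\rho}2\log(1-\rho)\ \ge\ \frac{\rho^2}2+\frac{\rho^4}{12}.$$
For independent uniform signs, a given overlap vector has probability at most $\exp(-p\operatorname{av}I(\rho_\gamma))$. Conditioning on balance multiplies this by at most $p^{O(1)}$, and there are $p^{O(1)}$ overlap vectors. By (13), on the event (14),
$$\mathbb E[N\mid s,\sigma,\tau]\le p^{O(1)}\exp(-p\delta/12+4\varepsilon m).$$
Markov's inequality and (12) give $N/Z\le\exp(-p\delta/12+6\varepsilon m)$ with probability tending to one. This bound tends to zero if $\varepsilon<\delta/(72\alpha)$.

**Conclusion.** Now let $s'$ be a posterior sample of $s^i$ given $(x,s^{-i})$. Since $\delta$ was arbitrary, every $\rho_\gamma$ tends to zero in probability. For $S\ni i$, define $u'_S$ by replacing $s^i$ with $s'$. Then $|\langle u_S,u'_S\rangle|\le\operatorname{av}|\rho_\gamma|$. Every estimator based on $(x,s^{-i})$ therefore satisfies
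$$
\mathbb E\langle\hat u,u_S\rangle^2\le\mathbb E\big\|\mathbb E[u_Su_S^\top\mid x,s^{-i}]\big\|_F\le\big(\mathbb E\langle u_S,u'_S\rangle^2\big)^{1/2}\to0 .
$$
A $1$-Lipschitz function of $v_w$ is a constant plus a combination of the $s_w^S$, $S\ne\emptyset$, with bounded coefficients. Since $\hat u\perp\mathbf 1$, it follows that $\mathbb E\,\mathcal R(\hat u)\to0$. ∎

### A.7 Proof of Theorem 7

Necessity is Theorem 6. Suppose $\alpha\mathcal B>1$. The zero-field ferromagnetic Ising model can be sampled to inverse polynomial total variation error in polynomial time, on any graph and at any temperature [14, 25]. Averaging samples gives admissible weights $W$ with probability tending to one, independently of the data. We fix such weights and run the procedure of Section 3.1.

It suffices to obtain a positive lower limit along a further subsequence of any given subsequence. We may therefore assume that $m^{-2}\sum_{j,k}C_{jk}$ converges.

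**The limit is positive.** We have $\langle y,u_{\{1\}}\rangle=p^{-1}\sum_ja_j\sigma^1_j$, which is bounded. By Griffiths' inequality, $a_j\ge\frac12\tanh^2\beta_1$ at every non-isolated node for large $p$. Thus
$$\mathbb E\langle y,u_{\{1\}}\rangle^2=p^{-2}\sum_{j,k}a_ja_kC_{jk}\ge c,$$
and so $\mathbb E|\langle y,u_{\{1\}}\rangle|\ge c$. Since $\mathbb E\|y\|^2\le K$, inequality (4) gives $\mathbb E\langle\hat u,u_{\{1\}}\rangle^2\ge c$.

**The limit is zero.** Condition on $s$ and all the fields. The words are then independent, with laws $\nu_j=p^{-1/2}\sum_S\sigma_j^Su_S$ bounded by $2^r/p$. The matrices $\Lambda$ and $\Gamma$ are supported on the span of the $u_S$, where their entries are
$$
\Lambda_{SS'}=\frac1p\sum_{j,k}W_{jk}\sigma_j^S\sigma_k^{S'}\quad(S,S'\ne\emptyset),\qquad
\Gamma_{SS'}=\frac1p\sum_{j,k}W_{jk}^2\sigma_j^S\sigma_k^{S'} .
$$
By Lemma 4(b), each entry differs from its mean by $o(1)$ in probability. The off-diagonal means vanish, as one sees by flipping a field that appears in exactly one of $S$ and $S'$. The diagonal means of $\Gamma$ lie in $[0,t+o(1)]$, and the mean of $\Lambda_{\{1\}\{1\}}$ tends to $t$.

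Hence $\lambda\ge t-o(1)$ and $\|\Gamma\|_2\le t+o(1)$ in probability. Since $t<\kappa t^2$, Lemma 2 applies with probability tending to one. It gives $\mathbb E\langle\hat u,\xi\rangle^2\ge c$.

It remains to locate $\xi$. For $j\ne k$, conditioning on all spins except $\sigma^1_j$ shows that $C_{jk}\le\tanh(\beta_1d)<1$. For $|S|\ge2$, the mean of $\Lambda_{SS}$ is therefore at most $t\tanh(\beta_1d)+o(1)$ in absolute value. The equation $\Lambda\xi=\pm\lambda\xi$ then forces $\langle\xi,u_S\rangle\to0$ in probability for these $S$. So the distance from $\xi$ to the span of $u_{\{1\}},\dots,u_{\{r\}}$ tends to zero, and
$$\sum_{i=1}^r\mathbb E\langle\hat u,u_{\{i\}}\rangle^2\ge c-o(1).$$

In both cases the displayed conclusion of the theorem holds. It implies weak recovery, because each $s^i_w$ is a Lipschitz function of $v_w$. ∎
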